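\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Swap}{\operatorname{SwapReg}}
\newcommand{\lr}[2]{\langle #1,#2\rangle}

\title{Faster Rates for Games Played in Pure Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
No-regret dynamics approach equilibrium at rate $\tilde O(1/T)$ when the players use mixed or regularized strategies. When a round consists of one profile of pure actions, or of a few calls to a best-response oracle, the known general rate is only $O(T^{-1/2})$. We close this gap by giving the rounds independent exponential weights and letting one random player revise after each round. In every finite game, with any number of players, a simple uncoupled form of regret matching then has $O(\log T)$ swap regret on the actions actually played. It finds an $\epsilon$-correlated equilibrium with $\tilde O(1/\epsilon)$ payoff queries, times a polynomial in the numbers of players and actions, and we prove that this dependence on $\epsilon$ is optimal. The same principle shows that a randomly weighted fictitious play solves every continuous convex-concave game in dimension $d$ at rate $O(d\log T/T)$, with no smoothness, curvature or regularizer.
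\end{abstract}

\section{Introduction}

A standard way to find an equilibrium is to let the players learn. If each player has small regret, the average play is close to a saddle point in a convex-concave game, and close to a coarse correlated equilibrium in a general game. Small swap regret gives a correlated equilibrium \citep{HM00,BM07}. Worst-case regret bounds turn this into an error of $O(T^{-1/2})$ after $T$ rounds.

Learners facing each other can do much better. Rates of $\tilde O(1/T)$ were found first in zero-sum games \citep{DDK11,RS13}. Following \citet{SALS15}, they were extended to general games and to swap regret \citep{DFG21,ADF22,AFK22}, and constant external regret is now known \citep{LFO26,ALM26}. These results need strategies that move smoothly. In a finite game each player uses a mixed strategy and receives an exact expectation over the exponentially many profiles of her opponents. On a convex set she solves a regularized problem in each round.

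Often one has only pure actions, or an oracle that returns a best response. \citet{ALLW18} showed that such an oracle supports fast rates when the action set is curved, by combining weighted regret with a gauge regularizer. For arbitrary sets they proposed playing the \emph{expectation} of a perturbed leader, and left open how to avoid the many oracle calls that this takes. Later work estimates the expectation by sampling, which saves rounds but not oracle calls \citep{SN20,DBBT22}.

Finite games present the same obstacle. Sampling from a mixed strategy adds noise of order $\sqrt T$ to the regret. Accordingly, the known algorithms that find an $\epsilon$-correlated equilibrium of a many-player game from polynomially many payoff queries have cost proportional to $1/\epsilon^2$ \citep{HM00,GR16}. Choosing the weights of the rounds greedily helps in experiments but has the same guarantee \citep{ZLB22}. The randomness cannot be dropped, since deterministic algorithms need exponentially many queries \citep{HN18}. Even with two players, deterministic fictitious play can be exponentially slow \citep{DP14}.

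We show that pure actions suffice for the fast rate. We use the weighted regret of \citet{ALLW18}, with weights that are independent exponential variables, and after each round one random player may change her action. This is the usual model of asynchronous revision in evolutionary game theory \citep{San10}. With $N$ players and total weight $T$, there are about $NT$ rounds. Our results are the following.
\begin{enumerate}
\item In every game with $n$ actions per player, an uncoupled rule taking $O(n)$ operations per round has swap regret $O(Nn^2\log T)$ with high probability (Theorem~\ref{thm:swap}). Regret is measured on the pure profiles actually played.
\item This gives an $\epsilon$-correlated equilibrium from $\tilde O(N^3n^3/\epsilon)$ payoff queries. We prove a lower bound of $\tilde\Omega(1/\epsilon)$ for games with $O(\log(1/\epsilon))$ players and two actions (Theorem~\ref{thm:lower}). Among bounds polynomial in $N$ and $n$, the optimal exponent of $1/\epsilon$ is therefore one.
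\item For linear losses on arbitrary compact action sets of total dimension $d$, we obtain regret $O(d\log T)$ with an expected $O(1)$ linear optimizations per round (Theorem~\ref{thm:linear}). In every continuous convex-concave game, the same learner reaches duality gap $O(d\log T/T)$ using only best responses and payoff values (Theorem~\ref{thm:saddle}).
\end{enumerate}

The upper bounds share one argument. Each learner comes with a density on her states that is exponentially small in her regret, and that her dynamics do not increase, whichever fixed actions the opponents hold. The product of these densities then bounds the law of the joint state, although the players react to each other. So large regret is unlikely unless the reachable states have exponentially large volume. That volume is polynomial in $T$.

Several ingredients have precedents. Stationary randomness is used against oblivious adversaries in Follow the Lazy Leader \citep{KV05}. Product-form invariant measures are classical for stochastic networks \citep{Kel79}. Balancing a flow by random jumps is the basis of piecewise deterministic samplers \citep{PW12,MRZ20}. Volume preservation has been used to study learning with mixed strategies \citep{MPP18}, and the Markov chain tree theorem to study swap regret \citep{ADF22}.

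Our regret bounds concern self-play under the random weights. We do not claim them for simultaneous revisions with unit weights, or against arbitrary adaptive opponents.

\subsection{Preliminaries}

Player $i\in\{1,\dots,N\}$ has payoff $u_i(a)$ at the profile $a=(a_i,a_{-i})$. A loss is a negative payoff. Logarithms are natural unless marked, and all maps, including oracles, are Borel measurable.

\begin{definition}
A distribution $\mu$ on profiles is an \emph{$\epsilon$-correlated equilibrium} if $\E_\mu[u_i(f(a_i),a_{-i})-u_i(a)]\le\epsilon$ for every $i$ and every map $f$ from her actions to her actions. It is an \emph{$\epsilon$-coarse correlated equilibrium} if this holds for all constant maps.
\end{definition}

\begin{definition}
A pair $(\hat x,\hat y)$ is an \emph{$\epsilon$-equilibrium} of a convex-concave function $g:\XX\times\YY\to\R$ if $\max_y g(\hat x,y)-\min_x g(x,\hat y)\le\epsilon$.
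\end{definition}

Let $p$ be a positive stochastic matrix on $\{1,\dots,n\}$. Define
\[
\tau_a(p)=\sum_{\mathcal T}\ \prod_{(c\to b)\in\mathcal T}p_{cb},
\]
where the sum is over spanning trees with all edges directed towards the root $a$.

\begin{lemma}[Markov chain tree theorem; see \citealp{AT89}]\label{lem:tree}
For every $a$ we have $\sum_c\tau_c(p)\,p_{ca}=\tau_a(p)$.
\end{lemma}

No edge leaves the root, so \emph{$\tau_a(p)$ does not depend on row $a$ of $p$}. Also $\tau_a(p)\le\prod_{c\ne a}\sum_bp_{cb}=1$.

\section{Minimizing Regret with Random Weights}

\subsection{The protocol}

Algorithm~\ref{alg:game} is the template for all our results. The feedback to player $i$ is a \emph{signal} $v_i$ determined by the actions of the other players. In a finite game it is the payoff vector $u_i(\cdot,a_{-i})$. No player sees another's payoffs or internal state.

\begin{algorithm}[h]
\caption{Computing equilibria with random weights}\label{alg:game}
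\begin{algorithmic}[1]
\STATE Input: total weight $T\ge1$. The players independently draw their initial states.
\FOR{$k=1,2,\dots$}
\STATE Each player $i$ plays her current action $a_i^k$.
\STATE Draw $\alpha_k$, exponential with mean $1/N$, and shorten it if needed so that $\alpha_1+\dots+\alpha_k\le T$.
\STATE Each player observes $\alpha_k$ and her signal.
\STATE If $\alpha_1+\dots+\alpha_k=T$, stop. Otherwise a uniformly random player revises her action.
\ENDFOR
\STATE Output the distribution $\mu$ that gives weight $\alpha_k/T$ to $a^k$.
\end{algorithmic}
\end{algorithm}

The weighted swap regret of player $i$ is
\[
\Swap_i=\max_f\sum_k\alpha_k\big(u_i(f(a_i^k),a^k_{-i})-u_i(a^k)\big).
\]
Her weighted regret $\Reg_i$ is the maximum over constant $f$. By definition, $\mu$ is a $(\max_i\Swap_i/T)$-correlated equilibrium and a $(\max_i\Reg_i/T)$-coarse correlated equilibrium.

It helps to read $\alpha_k$ as the duration of round $k$. The game is then played on the time interval $[0,T]$, and each player revises at the rings of her own Poisson clock of rate one. The expected number of rounds is $NT+1$. In this form we also allow the signal $v_i(t,a_{-i})$ to depend on time, in any manner fixed in advance.

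\subsection{Balanced learners}

A learner has a state $w=(e,r)$. The first component determines her action and lies in a space $E$ with counting or Lebesgue measure. The second is a vector of running totals. Between revisions $e$ is constant and $\dot r=\phi(e,v)$ for a bounded map $\phi$. At a revision $r$ is kept, and $e$ is redrawn from a law that depends on $w$ and the current signal $v$. We write $dw$ and $\vol$ for the product of the measure on $E$ and Lebesgue measure.

\begin{definition}\label{def:balanced}
A learner is \emph{balanced} with respect to a positive function $\pi(w)$ if there is a bounded function $q(w,v)\le1$ with the following properties.
\begin{itemize}
\item[(B1)] Between revisions, for every signal path $v(t)$, the function $\log\pi(w(t))$ is absolutely continuous with derivative $-q(w(t),v(t))$ for almost every $t$.
\item[(B2)] For every fixed signal $v$, a revision maps the measure $\pi(w)\,dw$ to a measure that is at most $(1-q(w,v))\,\pi(w)\,dw$.
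\end{itemize}
\end{definition}

The function $\pi$ need not be integrable, but it must be the same for all signals. In our examples $\log(1/\pi)$ bounds the regret, up to constants. Thus (B1) gives the rate at which regret accumulates, and (B2) says that revisions offset it.

\subsection{Balanced learners in self-play}

\begin{theorem}\label{thm:selfplay}
Suppose that each player $i$ in Algorithm~\ref{alg:game} is balanced with respect to $\pi_i$, and let $\pi=\prod_i\pi_i$. If the initial joint state has density at most $C\pi$, then so does the joint state $w(t)$ at every time $t$. Consequently, for every set $\Gamma$ of finite positive volume, with probability at least $1-\delta$ either $w(T)\notin\Gamma$ or
\begin{equation}\label{eq:volume}
\sum_{i=1}^N\log\frac1{\pi_i(w_i(T))}\le\log\frac{C\vol(\Gamma)}{\delta}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:selfplay}. The only property of the game that it uses is that a player's signal does not depend on her own current state.

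\section{Fast convergence in finite games}

Let player $i$ have $n_i$ actions and payoffs in $[0,1]$. In the regret matching of \citet{HM00}, a player moves from $a$ to $b$ with a probability that grows with her regret for having played $a$ instead of $b$. Algorithm~\ref{alg:match} uses the exponential form of this rule to make a \emph{proposal}. The proposal is accepted with probability equal to its current payoff. There is no step size to tune and no stationary distribution to compute.

\subsection{Regret matching with an acceptance step}

\begin{algorithm}[h]
\caption{Regret matching with an acceptance step}\label{alg:match}
\begin{algorithmic}[1]
\STATE Start from any action. Set $R_{aa}=0$, and draw $R_{ab}$ independently and uniformly from $[0,1]$ for $a\ne b$.
\STATE After a round of weight $\alpha$ with own action $a$ and payoff vector $v$, set $R_{ab}\leftarrow R_{ab}+\alpha(v_b-v_a)$ for all $b$.
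\STATE To revise from $a$, draw $b$ with probability proportional to $\exp(R_{ab})$. Switch to $b$ with probability $v_b$, and otherwise keep $a$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:swap}
If all players use Algorithm~\ref{alg:match}, then with probability at least $1-\delta$,
\[
\sum_{i=1}^N\Swap_i\le\big(3+\log(2T+1)\big)\sum_{i=1}^Nn_i^2+\log\frac1\delta .
\]
The same bound holds for time-varying payoffs fixed in advance, with the regrets defined by integrals over $[0,T]$.
\end{theorem}

With pure actions, a polynomial dependence on the number of actions is unavoidable (Appendix~\ref{app:sparse}).

The theorem also gives an algorithm in the query model of \citet{HN18}. A \emph{payoff query} returns $u_i(a)$ for one player and one pure profile. The output is an explicit list of profiles with weights. The \emph{cost} is the number of queries plus the length of the list.

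\begin{corollary}\label{cor:query}
For $N$ players with at most $n$ actions each and $\epsilon\le1/2$, an $\epsilon$-correlated equilibrium can be found with probability at least $3/4$ at cost $O\big(N^3n^3\epsilon^{-1}\log(Nn/\epsilon)\big)$.
\end{corollary}

\begin{proof}
Take $\delta=1/8$ and let $T$ be a large constant multiple of $Nn^2\epsilon^{-1}\log(Nn/\epsilon)$. Abort after $8(NT+1)$ rounds, which happens with probability at most $1/8$. Each round uses at most $Nn$ queries.
\end{proof}

No method, uncoupled or centralized, improves the exponent of $1/\epsilon$.

\begin{theorem}\label{thm:lower}
For every sufficiently small $\epsilon$ there is an $N=O(\log(1/\epsilon))$ such that the following holds. Any randomized algorithm that finds an $\epsilon$-coarse correlated equilibrium with probability at least $1/2$ in every $N$-player game with two actions per player has worst-case cost $\Omega\big(\epsilon^{-1}/\log^3(1/\epsilon)\big)$.
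\end{theorem}

The proof is in Appendix~\ref{app:lower}. For these games, Corollary~\ref{cor:query} and Theorem~\ref{thm:lower} give complexity $\tilde\Theta(1/\epsilon)$ for both notions of equilibrium.

\subsection{Proof of Theorem~\ref{thm:swap}}

\begin{proof}
Consider one player with $n$ actions. Her state is $(a,R)$, where $R$ has $n(n-1)$ free coordinates. Define
\[
\Psi_c(R)=\log\sum_be^{R_{cb}},\qquad p_{cb}=e^{R_{cb}-\Psi_c(R)},\qquad
\pi(a,R)=\tau_a(p)\exp\Big(-\sum_c\Psi_c(R)\Big).
\]
We claim that she is balanced with respect to $\pi$, with
\[
q=\sum_bp_{ab}(v_b-v_a)\in[-1,1].
\]
While she plays $a$, only row $a$ of $R$ moves. Hence $\tau_a(p)$ is constant, and so is $\Psi_c$ for $c\ne a$. Since $\dot\Psi_a=q$, property (B1) holds.

For (B2), fix $R$ and write $\pi_a=\pi(a,R)$. After a revision, the mass at $a$ is
\[
\pi_a\Big(1-\sum_bp_{ab}v_b\Big)+v_a\sum_c\pi_cp_{ca}
=\pi_a\Big(1-\sum_bp_{ab}v_b+v_a\Big)=(1-q)\pi_a .
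\]
The two terms on the left count rejected and accepted proposals, and the first equality is Lemma~\ref{lem:tree}.

It remains to evaluate \eqref{eq:volume}. The initial entries of $R$ are nonnegative and $\tau_a\le1$. So at time $T$,
\[
\Swap\le\sum_c\max_bR_{cb}\le\sum_c\Psi_c(R)\le\log\frac1\pi .
\]
Initially, $e^{\Psi_c}\le en$ and $p_{cb}\ge1/(en)$. Keeping a single tree in $\tau_a$ gives $\pi\ge(en)^{-2n}$. The initial density is at most one, so we may take $C=\prod_i(en_i)^{2n_i}$.

At time $T$ every entry of every matrix lies in $[-T,T+1]$. The joint state therefore lies in a set $\Gamma$ of volume $\prod_in_i(2T+1)^{n_i(n_i-1)}$. Finally, $2n\log(en)+\log n\le3n^2$, and Theorem~\ref{thm:selfplay} gives the bound.
\end{proof}

\section{Fast convergence with a best-response oracle}

We now turn to action sets that can be accessed only through best responses. One learner will handle both linear losses and convex-concave payoffs, so we describe it in a common setting.

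Signals lie in a convex body $\DD\subset\R^m$ that contains the origin, possibly on its boundary. Let $\CC$ be the cone generated by $\DD$. For every action $x\in\XX$, the loss $\ell(x,\cdot)$ is concave and positively homogeneous on $\CC$, with $|\ell|\le1$ on $\XX\times\DD$. For a \emph{belief} $B\in\operatorname{int}\CC$, the oracle returns
\[
x(B)\in\arg\min_{x\in\XX}\ell(x,B),\qquad\text{and we write}\quad W(B)=\ell(x(B),B).
\]
Ties are broken by any fixed rule. We also fix a convex, positively homogeneous penalty $P:\R^m\to\R$ with $P(\pm v)\le1$ for $v\in\DD$, and write $\nabla P$ for a choice of subgradient.

In continuous-time fictitious play the belief always equals the cumulative signal $S$. This converges at rate $1/T$ in convex-concave games \citep{HS06}, but it requires best responses to be recomputed without pause. Our learner changes $B$ only at revisions, when she adds a random multiple of the current signal. With $L$ denoting her cumulative loss, define
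\begin{equation}\label{eq:q}
Z=L-W(B)+P(S-B),\qquad
q=\frac{\ell(x(B),v)+\lr{\nabla P(S-B)}{v}}{4(1+e^{-Z})}.
\end{equation}
Any subgradient satisfies $-P(-v)\le\lr{\nabla P}{v}\le P(v)$, so $|q|\le1/2$.

\begin{algorithm}[h]
\caption{Fictitious play with random weights}\label{alg:fp}
\begin{algorithmic}[1]
\STATE Independently draw $B$ and $S$ uniformly from $\DD$, and $L$ uniformly from $[0,1]$.
\STATE Play $x(B)$. After a round of weight $\alpha$ with signal $v$, set $S\leftarrow S+\alpha v$ and $L\leftarrow L+\alpha\,\ell(x(B),v)$.
\STATE To revise when the current signal is $v$:
\REPEAT
\STATE Draw $\xi$, exponential with mean $1/2$. Set $B\leftarrow B+\xi v$ and compute $q$ from \eqref{eq:q}.
\UNTIL{a fresh coin with success probability $(1-q)/2$ succeeds}
\end{algorithmic}
\end{algorithm}

A revision takes at most four iterations in expectation. The learner stores a constant number of vectors.

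\begin{lemma}\label{lem:fp}
Suppose that all players use Algorithm~\ref{alg:fp}, with signal dimensions $m_1,\dots,m_N$. Then with probability at least $1-\delta$,
\[
\sum_{i=1}^N\big(1+\max\{Z_i(T),0\}\big)\le21\Big(\sum_{i=1}^Nm_i\Big)\log\frac{5NT}{\delta}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:fp}. It also shows that exact uniform sampling is unnecessary. An initial density that is larger by a factor of at most $K$ adds $4\log K$ to the bound.

The first application is to games in which each loss is linear in the player's own action. These include normal-form games, extensive-form games with perfect recall, and congestion games.

\begin{theorem}\label{thm:linear}
Let player $i$ have a compact action set $\XX_i\subset\R^{m_i}$ and loss $\lr{v_i(t,x_{-i})}{x_i}$. Here $v_i$ is an arbitrary map into a convex body $\DD_i\ni0$ with $|\lr vx|\le1$ on $\DD_i\times\XX_i$. Let $d=\sum_im_i$. If all players use Algorithm~\ref{alg:fp} with $P_i(c)=\max_{x\in\XX_i}\lr{-c}{x}$, then with probability at least $1-\delta$,
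\[
\sum_{i=1}^N\max\{\Reg_i,0\}\le21\,d\log\frac{5NT}{\delta}.
\]
Each revision uses at most eight linear optimizations in expectation.
\end{theorem}

\begin{proof}
Here $W(c)=\min_x\lr cx$ is defined and superadditive on all of $\R^m$, and $P=-W$. Each iteration of a revision needs the two oracle calls $x(B)$ and $x(S-B)$. Write $S_0$ and $L_0$ for the initial values. Then
\[
\Reg=L-L_0-W(S-S_0)\le L-W(B)-W(S-B)-W(-S_0)\le Z+1 .
\]
Now apply Lemma~\ref{lem:fp}.
\end{proof}

The second application is to convex-concave games. Let $\XX$ and $\YY$ be convex bodies whose dimensions sum to $d$. The $x$-player has signal $(y,1)$, where $y$ is her opponent's action, and she uses
\[
\DD=\operatorname{conv}\big(\{0\}\cup(\YY\times\{1\})\big),\qquad
\ell\big(x,b\,(y,1)\big)=b\,g(x,y),\qquad P(c)=|c_m|,
\]
where $c_m$ is the last coordinate. Her belief has the form $b\,(\hat y,1)$. The point $\hat y\in\YY$ is a weighted average of her opponent's past actions and one random initial point, and she plays a best response to it. The $y$-player does the same with loss $-g$, and her belief gives a point $\hat x\in\XX$.

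\begin{theorem}\label{thm:saddle}
Let $g:\XX\times\YY\to[-1,1]$ be continuous and convex-concave. With probability at least $1-\delta$, the pair $(\hat x,\hat y)$ at time $T$ is an $\epsilon$-equilibrium with
\[
\epsilon=\frac{21(d+2)\log(10T/\delta)}{T}.
\]
The expected number of best-response calls and evaluations of $g$ is $O(T)$.
\end{theorem}

\begin{proof}
For the $x$-player we have $S_m\in[T,T+1]$, so $|b-T|\le P(S-B)+1$. Hence
\[
W(B)=b\min_xg(x,\hat y)\le T\min_xg(x,\hat y)+P(S-B)+1 .
\]
Let $G=\sum_k\alpha_kg(x^k,y^k)$. Since $L\ge G$, we get $G-T\min_xg(x,\hat y)\le Z_x+1$. In the same way, $-G+T\max_yg(\hat x,y)\le Z_y+1$. Add the two inequalities and apply Lemma~\ref{lem:fp} with $N=2$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:selfplay}}\label{app:selfplay}

Let $\Phi_{s,t}$ be the evolution of the joint state from time $s$ to time $t$ when nobody revises. It fixes $e=(e_1,\dots,e_N)$ and translates the running totals by a vector that depends only on $e$, $s$ and $t$. So it is a bijection that preserves $dw$. We use the same symbol for its action on measures.

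Let $K_{i,s}$ be the action on measures of a revision by player $i$ at time $s$. Once the other players' states are fixed, her signal is a constant. Applying (B2) for each value of their states gives
\begin{equation}\label{eq:jump}
K_{i,s}(\pi\,dw)\le\big(1-q_i(w,s)\big)\,\pi\,dw,
\end{equation}
where $q_i(w,s)$ is $q_i$ evaluated at her state and signal. Put $\bar q=\sum_iq_i$.

Let $\rho_t^k$ be the law of $w(t)$ restricted to the event that at most $k$ revisions occur by time $t$, and let $\rho_t^{-1}=0$. Decomposing according to the last revision gives
\[
\rho_t^k=e^{-Nt}\,\Phi_{0,t}\rho_0+\int_0^te^{-N(t-s)}\,\Phi_{s,t}\sum_iK_{i,s}\rho_s^{k-1}\,ds,
\]
where $\rho_0$ is the initial law. Suppose that $\rho_s^{k-1}\le C\pi\,dw$ for all $s$, and write $w_s=\Phi_{s,t}^{-1}(w)$. By \eqref{eq:jump}, the measure $\rho_t^k$ has a density whose value at almost every $w$ is at most
\[
Ce^{-Nt}\Big(\pi(w_0)+\int_0^te^{Ns}\big(N-\bar q(w_s,s)\big)\pi(w_s)\,ds\Big).
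\]
By (B1), the integrand is the derivative of $e^{Ns}\pi(w_s)$. So this expression equals $C\pi(w)$. Induction on $k$ and monotone convergence prove the first claim.

For the second claim, integrate the density bound over $\{w\in\Gamma:\pi(w)<\delta/(C\vol(\Gamma))\}$. This set has probability at most $\delta$. \qed

\section{Proof of Lemma~\ref{lem:fp}}\label{app:fp}

Take $e=B\in\operatorname{int}\CC$ and $r=(S,L)$. We first show that the learner is balanced with respect to
\[
\pi=(1+e^Z)^{-1/4},
\]
with $q$ as in \eqref{eq:q}. Note that $d\log\pi/dZ=-1/(4(1+e^{-Z}))$.

We use the chain rule for a convex function along a Lipschitz curve $c(t)$. For almost every $t$ we have $\frac d{dt}P(c(t))=\lr{\nabla P(c(t))}{\dot c(t)}$, whichever subgradient is chosen. This holds because $s\mapsto P(c(s))-\lr{\nabla P(c(t))}{c(s)}$ has a minimum at $s=t$.

\paragraph{Property (B1).} Between revisions $B$ is constant. So $\dot Z=\ell(x(B),v)+\lr{\nabla P(S-B)}{v}$ almost everywhere, and $\frac d{dt}\log\pi=-q$.

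\paragraph{Property (B2).} Fix $S$, $L$ and $v$, and regard $Z$, $q$ and $\pi$ as functions of $B$. The points $B_s=B+sv$ with $s\ge0$ stay in $\operatorname{int}\CC$, where the concave function $W$ is locally Lipschitz. Each $\ell(x,\cdot)$ is superadditive, so for small $h>0$,
\[
W(B_s-hv)\le\ell(x(B_s),B_s-hv)\le W(B_s)-h\,\ell(x(B_s),v).
\]
Thus $\frac d{ds}W(B_s)\ge\ell(x(B_s),v)$ for almost every $s$. Together with the chain rule, this gives
\[
\frac d{ds}Z(B_s)\le-\ell(x(B_s),v)-\lr{\nabla P(S-B_s)}{v}.
\]
Hence $\frac d{ds}\log\pi(B_s)\ge q(B_s)$, and therefore
\begin{equation}\label{eq:line}
\pi(B)\exp\Big(\int_0^sq(B_{s'})\,ds'\Big)\le\pi(B_s).
\end{equation}

A revision thins a Poisson process of rate two. So the total multiple $s$ of $v$ that it adds has hazard rate $1-q(B_s)$. For any $f\ge0$, the integral of $f$ against the image of $\pi\,dB$ is
\[
\int_{\operatorname{int}\CC}\int_0^\infty\pi(B)\,e^{-s+\int_0^sq(B_{s'})ds'}\big(1-q(B_s)\big)f(B_s)\,ds\,dB .
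\]
By \eqref{eq:line}, this is at most
\[
\int_0^\infty e^{-s}\int_{\operatorname{int}\CC}\big((1-q)\pi f\big)(B+sv)\,dB\,ds
\le\int_{\operatorname{int}\CC}(1-q)\pi f\,dB,
\]
where the last step uses $\operatorname{int}\CC+sv\subseteq\operatorname{int}\CC$. This proves (B2).

\paragraph{The volume bound.} Initially $L\le1$, $-W(B)\le1$ and $P(S-B)\le2$. So $Z\le4$ and $\pi\ge1/3$. We may thus take $C=\prod_i3\vol(\DD_i)^{-2}$.

Let $\sigma_i$ be the sum of the multiples that player $i$ adds to her belief by time $T$. All hazard rates are at least $1/2$, so $\E\sigma_i\le2T$. With probability at least $1-\delta/2$, we have $\sigma_i\le4NT/\delta$ for all $i$. Put $\Lambda=5NT/\delta$. On this event the state lies in
\[
\Gamma=\prod_i\big(\operatorname{int}(\Lambda\DD_i)\times\Lambda\DD_i\times[-T,T+1]\big).
\]
Each of the numbers $3$, $2T+1$ and $2/\delta$ is at most $\Lambda$. Apply Theorem~\ref{thm:selfplay} with $\delta/2$. With probability at least $1-\delta$,
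\[
\frac14\sum_i\max\{Z_i,0\}\le\sum_i\log\frac1{\pi_i}\le\Big(1+\sum_i(2m_i+2)\Big)\log\Lambda\le5\Big(\sum_im_i\Big)\log\Lambda .
\]
Since $N\le(\sum_im_i)\log\Lambda$, the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Following \citet{HN18}, we build a game from a flow on the hypercube, so that any equilibrium must contain a sink in its support. To obtain the tight dependence on $\epsilon$, we cover the cube with many hidden paths of length about $1/\epsilon$, each with one sink. The paths come from a random Feistel network. Our count of known path segments is of the kind used in the analysis of such networks \citep{HKT11}. Notation in this appendix is local.

\subsection{A search problem}

Let $M$ be large. Let $k$ and $D$ be the least powers of two with $2^k\ge M^5$ and $D\ge4M\log M$. Draw independent uniformly random functions $F_1,\dots,F_D$ from $\{0,1\}^k$ to itself. A \emph{thread} is a sequence $(a_0,\dots,a_{D+1})$ with
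\[
a_{t+1}=a_{t-1}\oplus F_t(a_t),\qquad1\le t\le D.
\]
Any two consecutive entries determine the thread.

Let $\nu$ be the law on $\mathbb Z$ with $\nu(s)\propto\exp(-|s-D/2|/M)$. Give each thread an independent \emph{mark} $s$, drawn from $\nu$ conditioned on $1\le s\le D$. A \emph{probe} $(t,a,b)$ selects the thread with $(a_{t-1},a_t)=(a,b)$. It returns $F_t(b)$ and the sign of $s-t$. It \emph{succeeds} if $s=t$.

\begin{lemma}\label{lem:probe}
An algorithm that makes $Q\le M/20$ probes succeeds with probability at most $1/4+o(1)$ as $M\to\infty$.
\end{lemma}

\begin{proof}
We may assume that the algorithm is deterministic. Call the entry $(t,b)$ \emph{open} once $F_t(b)$ has been returned. The \emph{run} of a probe is the maximal segment of its thread that contains layer $t$ and consists of open entries $(r,a_r)$. Runs are determined by the returned values, and they only grow.

We analyze a simulated experiment. A probe first opens its entry. If it then belongs to the run of an earlier probe, it uses the mark of the earliest such probe. Otherwise it draws a fresh mark from $\nu$. In this experiment the unopened values remain independent and uniform given the transcript. The real and simulated experiments can be coupled to agree unless one of the following occurs.
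\begin{itemize}
\item[(i)] A fresh mark falls outside $[1,D]$.
\item[(ii)] A probe draws a fresh mark although it lies on the thread of an earlier probe.
\end{itemize}
Event (i) has probability at most $2Qe^{-D/(2M)}\le2Q/M^2$.

For (ii), consider two probes in different runs, at the time of the later one. If they are in the same layer, their threads differ. Otherwise let their layers be $t<t'$, and follow the thread of the probe at layer $t$. It can be the thread of the other probe only if it has an unopened entry strictly between the two layers. Let $(r,a_r)$ be the first such entry. Given all other function values, the pair $(a_{t'-1},a_{t'})$ is an injective function of the uniform value $F_r(a_r)$. So the threads coincide with probability at most $2^{-k}$, and (ii) has probability at most $Q^22^{-k}$.

We exclude one more event.
\begin{itemize}
\item[(iii)] A newly opened value $F_t(b)$ equals $x\oplus x'$ or $x\oplus x'\oplus F_t(b')$, where $x$ and $x'$ were opened earlier in any layers and $b'$ was opened earlier in layer $t$.
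\end{itemize}
Its probability is at most $2Q^42^{-k}$. Thus all three events have probability $o(1)$.

We claim that, outside (iii), the distinct runs have total length at most $5Q$. Among three consecutive open entries of a thread, the middle one was not opened last, because $F_t(a_t)=a_{t-1}\oplus a_{t+1}$. So the opening times along a run first decrease and then increase. A run of length $\ell$ therefore contains at least $\ell-3$ consecutive triples whose opening times are monotone.

Each open entry is the last to be opened in at most one increasing triple. To see this, let $(x,b,c)$ and $(x',b',c)$ be distinct increasing triples with middle layer $t$. Then $b\ne b'$, and we may assume that $b$ was opened later. The entries $x$, $x'$ and $b'$ were all opened before $b$, and $F_t(b)=x\oplus x'\oplus F_t(b')$, which is (iii). The same holds for decreasing triples. So there are at most $2Q$ monotone triples. Each belongs to at most one run, and there are at most $Q$ runs. The claim follows.

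Now give the algorithm extra information. As the run of the probe that drew a mark grows, reveal the sign of $s-r$ for each of its layers $r$, one at a time, moving outwards from that probe. These comparisons and the open values determine the transcript. Outside (ii) and (iii), there are at most $5Q$ comparisons.

Until an equality has been found, each comparison gives equality with conditional probability at most $1/M$. Indeed, $\nu(r\pm j)\ge e^{-j/M}\nu(r)$ for all $j\ge0$. Hence each of $\nu(r)$, $\nu(r)/\nu([r,\infty))$ and $\nu(r)/\nu((-\infty,r])$ is at most $1-e^{-1/M}\le1/M$. The probability of success is thus at most $5Q/M+o(1)$.
\end{proof}

\subsection{The game}

Let $\Lambda=Dk$ and $N=2k+\log_2\Lambda$. We read a profile in $\{0,1\}^N$ as a position $j\in\{0,\dots,\Lambda-1\}$ together with two registers of $k$ bits each. The position is written in a Gray code, so consecutive positions differ in one bit.

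Write $j=(t-1)k+i$ with $0\le i<k$. At position $j$, a thread occupies the following profile. Register number $t\bmod2$ holds $a_t$. The other register holds the first $i$ bits of $a_{t+1}$ and the last $k-i$ bits of $a_{t-1}$. Every profile is occupied by exactly one thread. The \emph{sink} of a thread with mark $s$ is its profile at position $(s-1)k$.

A thread goes from position $j$ to position $j+1$ along at most two edges of the cube. It first flips a register bit, if needed, and then flips a position bit. Send the flow
\[
f_j=\frac{j+1-\Lambda\,\mathbf 1\{t\ge s\}}{2\Lambda}\in[-\tfrac12,\tfrac12]
\]
along these edges. Note that $f_{\Lambda-1}=0$, and put $f_{-1}=0$.

Let $J(z,z')=-J(z',z)$ be the total flow from a profile $z$ to a neighbor $z'$. Each edge is used by at most two steps, so $|J|\le1$. The net outflow of a profile is $f_j-f_{j-1}$, computed for the thread that occupies it. This equals $1/(2\Lambda)$ unless the profile is a sink.

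Let $z^{(p)}$ be $z$ with the bit of player $p$ flipped, and set
\[
u_p(z)=\tfrac12-\tfrac12J(z,z^{(p)})\in[0,1].
\]
Then $u_p(z^{(p)})-u_p(z)=J(z,z^{(p)})$. In an $\epsilon$-coarse correlated equilibrium, adding the constraints for the two constant deviations gives $\E J(z,z^{(p)})\le2\epsilon$. So the expected net outflow is at most $2N\epsilon$. If $\epsilon\le1/(5\Lambda N)$, the support must contain a sink.

A payoff query asks for the flow on one edge, and three probes suffice to answer it. One probe finds $F_t(a_t)$, which identifies the at most two threads that use the edge. One more probe for each of them compares its mark with $t$. In the same way, two probes test whether a listed profile is a sink, and the second succeeds if it is.

By Lemma~\ref{lem:probe}, an algorithm that is correct with probability $1/2$ must therefore have cost above $M/60$. Finally, $N=O(\log M)$ and $\Lambda N=O(M\log^3M)$. So we may take $M=\Theta(\epsilon^{-1}/\log^3(1/\epsilon))$. \qed

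\section{Dependence on the number of actions}\label{app:sparse}

Let $n=4^r$, and let $H$ be the $r$-th tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Then $H^\top H=nI$, and every row of $H$ sums to $\sqrt n$. Consider the zero-sum game in which the minimizer picks a column of $H$ and the maximizer picks a row of $H$ or of $-H$. The uniform distribution on columns shows that the value is at most $1/\sqrt n$.

If a distribution $y$ is supported on at most $n/4$ columns, then $\|Hy\|_\infty\ge\|y\|_2\ge2/\sqrt n$. So the weighted average of any $n/4$ pure profiles has duality gap at least $1/\sqrt n$. The sum of the two regrets equals $T$ times this gap.

For $T=n/16$, Algorithm~\ref{alg:game} plays at most $n/4$ rounds with probability $1-o(1)$. Hence every pair of learners has total regret $\Omega(\sqrt n)$ on this game. In particular, the polynomial factor in Theorem~\ref{thm:swap} cannot be replaced by a power of $\log n$.

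\end{document}
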